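# On Learning Equal Matrix Languages by Coordinatewise Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Takada's theorem on strongly bounded equal matrix languages. The theorem says that (1) the languages whose Parikh set is linear can be learned from positive examples, whereas for each $n\ge 2$ those whose Parikh set needs exactly $n$ linear sets cannot, and (2) the former can be learned in polynomial time with an ideal teacher. Both positive results follow from one short lemma about the coordinatewise minimum of the examples. The negative result follows, for all $n$ at once, from an ascending chain of sets in the plane.

## 1 Introduction

This paper concerns the learning of *strongly bounded equal matrix languages* (SBEMLs). Such a language is a subset of $a_1^*\cdots a_k^*$, and it is called *$n$-linear* if its exponent vectors form a union of $n$, but no fewer, linear sets. We prove the following results of Takada [8].

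- The 1-linear SBEMLs are learnable from positive examples, even if the alphabet is not given in advance.
- For each $n\ge2$ and each fixed alphabet of at least two symbols, the $n$-linear SBEMLs are not learnable from positive examples. Hence neither is the family of all SBEMLs.
- With any ideal teacher, the 1-linear SBEMLs are learnable in time polynomial in the size of the alphabet and the number and length of the examples.

The proof in [8] uses both directions of Angluin's characterization of learnability [1], the uniqueness of canonical descriptions of linear sets, and a greedy selection of periods in order of Euclidean norm. None of these is needed here. Our conjecture is given by one formula: its constant is the coordinatewise minimum of the examples, and its periods are the examples minus that constant. No outside theorem is assumed, and borrowed ideas are credited where they appear. Takada returned to the subject in [9]. We have not had access to the text of that article, and our comparisons refer to [8].

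Section 2 fixes the notation, and Section 3 proves two lemmas on linear sets. Section 4 treats positive examples and Section 5 the ideal teacher. In Section 6 we remove the learner's knowledge of the alphabet.

## 2 Preliminaries

Let $\Sigma=\{a_1,\dots,a_k\}$ be an alphabet and $\lambda$ the null string. Until Section 6, the list $a_1,\dots,a_k$ is fixed and known to the learner.

**Definition** An *equal matrix grammar* (EMG) of order $k$ has an initial symbol $S$, finitely many pairwise disjoint $k$-tuples of nonterminal symbols, and finitely many rules of the forms

$$[S\to w_1A_1\cdots w_kA_k],\qquad [A_j\to w_jB_j]_{j=1}^k,\qquad [A_j\to w_j]_{j=1}^k .$$

Here $w_j\in\Sigma^*$, and $(A_1,\dots,A_k)$ and $(B_1,\dots,B_k)$ are among the tuples. The components of a rule are applied simultaneously. We write $L(G)$ for the set of strings over $\Sigma$ that $G$ derives from $S$. An *SBEML* is a subset of $a_1^*\cdots a_k^*$ generated by an EMG of some order.

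Let $\mathcal N$ be the set of nonnegative integers and $\preceq$ the coordinatewise order on $\mathcal N^k$. For $P\subseteq\mathcal N^k$, let $\langle P\rangle$ be the set of finite sums of elements of $P$, repetitions and the empty sum included.

**Definition** A *linear set* is a set $Q(c,P)=c+\langle P\rangle$, where $c\in\mathcal N^k$ is the *constant* and $P\subseteq\mathcal N^k$ is a finite set of *periods*.

The *Parikh mapping* $\psi:\Sigma^*\to\mathcal N^k$ counts the occurrences of each symbol. It restricts to a bijection from $a_1^*\cdots a_k^*$ onto $\mathcal N^k$.

**Definition** For $n\ge1$, an SBEML $L$ is *$n$-linear* if $n$ is the least number of linear sets whose union is $\psi(L)$.

The subset of $a_1^*\cdots a_k^*$ corresponding to $Q(c,P)$ is generated by the rules

$$[S\to a_1^{c_1}A_1\cdots a_k^{c_k}A_k],\qquad [A_j\to a_j^{p_j}A_j]_{j=1}^k\ \ (p\in P),\qquad [A_j\to\lambda]_{j=1}^k, \tag{1}$$

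since a derivation starts with the exponent vector $c$, adds periods one at a time, and stops. For a finite union of linear sets, use a separate tuple for each set. Thus every such union corresponds to an SBEML. This is the easy half of a theorem of Siromoney [6], and we do not need the other half.

## 3 Algebraic Properties

In this section, we prove one lemma for the positive results and one for the negative result.

**Definition** For a finite nonempty set $X\subseteq\mathcal N^k$, let

$$H(X)=Q(b,\,X-b),\qquad\text{where $b$ is the coordinatewise minimum of $X$.}$$

The periods $x-b$ are nonnegative, and $X\subseteq H(X)$.

**Lemma 3.1** *Let $X$ be a finite nonempty subset of $Q(c,P)$. If $\{c\}\cup(c+P)\subseteq H(X)$, then $H(X)=Q(c,P)$.*

*Proof.* We have $c\preceq b$ because $c$ is a lower bound of $X$, and $b\preceq c$ because $c\in H(X)$. So $b=c$. Now $X\subseteq Q(c,P)$ says that $X-c\subseteq\langle P\rangle$, and $c+P\subseteq H(X)$ says that $P\subseteq\langle X-c\rangle$. Hence $\langle X-c\rangle=\langle P\rangle$. $\square$

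**Definition** A finite subset $E$ of a 1-linear SBEML $L$ is a *representative sample* of $L$ if $\{c\}\cup(c+P)\subseteq\psi(E)$ for some description $\psi(L)=Q(c,P)$.

Every 1-linear SBEML has a representative sample. In [8] the description must be canonical, so a representative sample in that sense is also one in ours.

For a finite nonempty set $E\subseteq a_1^*\cdots a_k^*$, let $G(E)$ be the grammar (1) for $H(\psi(E))$. Then $E\subseteq L(G(E))$, and Lemma 3.1 reads as follows.

**Corollary 3.2** *Let $E$ be a finite nonempty subset of a 1-linear SBEML $L$. If $L(G(E))$ includes a representative sample of $L$, then $L(G(E))=L$.*

*Remark* The set $\{c\}\cup(c+P)$ is Takada's characteristic set, and the use of differences as periods is also his. Lemma 4.5 of [8] asserts that every linear set including the characteristic set includes $Q(c,P)$. This is false: $Q(0,\{3,4\})$ includes the characteristic set $\{3,4\}$ of $Q(3,\{1\})$ but omits $5$. In Lemma 3.1, *each* of the two sets includes the characteristic set of the other. This two-sided condition is familiar from non-clashing teaching [3] and positive characteristic sets [4]. Conjecturing the structure generated by the data is standard in the learning of algebraic structures (see [7]).

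Next, call $\mathcal N\times\{y\}$ *row $y$* of $\mathcal N^2$.

**Lemma 3.3** *If $U\subseteq\mathcal N^2$ has exactly $n-1$ points in row 0 and infinitely many in row 1, then $U$ is not a union of fewer than $n$ linear sets.*

*Proof.* Suppose that $Q(c,P)\subseteq U$ meets row 0. Then $c$ is in row 0. No nonzero period is in row 0, since $U$ has only finitely many points there. Hence $Q(c,P)$ meets row 0 only in $c$, and meets row 1 only within the finite set $c+P$. So if $U$ is a finite union of linear sets, at least $n-1$ of them meet row 0, and covering the points in row 1 takes another that does not. $\square$

## 4 Learnability from Positive Examples

We use Gold's model [2].

**Definition** A *positive presentation* of a nonempty language $L$ is an infinite sequence of strings whose set of terms is $L$. A *learner* is an algorithm that reads such a sequence and outputs a grammar after each term. It *identifies $L$ in the limit* if, on every positive presentation of $L$, its output is eventually one fixed grammar for $L$. A family is *learnable from positive examples* if a single learner identifies all its nonempty members in the limit.

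Our learner is shown in Figure 1. Its test is effective: to decide whether $\psi(w)$ lies in a given linear set, it suffices to try the sums of at most $|w|$ periods.

> **Procedure MIN**
> **Input:** A positive presentation $w_1,w_2,\dots$
> **Output:** EMGs $G_1,G_2,\dots$
>
> **For** $i=1,2,\dots$ **do**
> &emsp;**if** $i>1$ and $w_i\in L(G_{i-1})$ **then** output $G_i:=G_{i-1}$
> &emsp;**else** output $G_i:=G(\{w_1,\dots,w_i\})$.

Figure 1: The learner MIN

**Theorem 4.1** *MIN identifies every 1-linear SBEML $L$ in the limit from positive examples.*

*Proof.* By induction, $G_i$ has the form $G(E)$ with $E\subseteq L$ and generates $w_1,\dots,w_i$. For some $i$, these strings form a representative sample. Then $L(G_i)=L$ by Corollary 3.2, and so the output never changes again. $\square$

For the negative result we use a standard form of Gold's diagonal argument [2].

**Lemma 4.2** *Let $L_1\subseteq L_2\subseteq\cdots$ be nonempty languages, each different from their union $L$. A learner that identifies every $L_t$ in the limit does not identify $L$.*

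*Proof.* Enumerate $L$ as $u_1,u_2,\dots$, and build a sequence in stages. At stage $i$, append $u_i$ and choose $t$ such that $L_t$ contains all terms so far. Then append the terms of a positive presentation of $L_t$ until the learner outputs a grammar for $L_t$. This must happen, since otherwise the learner fails on a positive presentation of $L_t$. The stages together yield a positive presentation of $L$ on which infinitely many outputs are wrong. $\square$

**Theorem 4.3** *For each $n\ge2$ and $k\ge2$, the family of $n$-linear SBEMLs over $\Sigma$ is not learnable from positive examples.*

*Proof.* First let $k=2$. Put $F=\{(0,0),\dots,(n-2,0)\}$, and consider the linear sets

$$
\begin{aligned}
R&=\{(x,y)\mid y=1\}=Q\big((0,1),\{(1,0)\}\big),\\
V&=\{(x,y)\mid y\ge1\}=Q\big((0,1),\{(1,0),(0,1)\}\big),\\
K_t&=\{(x,y)\mid x\le ty\}=Q\big((0,0),\{(0,1),(1,1),\dots,(t,1)\}\big)\qquad(t\ge1).
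\end{aligned}
$$

The last equality holds because $x\le ty$ exactly when $x$ is a sum of $y$ integers from $\{0,\dots,t\}$. Let

$$U=F\cup V,\qquad U_t=F\cup R\cup K_t .$$

Singletons are linear and $(0,0)\in K_t$, so $U$ and every $U_t$ are unions of $n$ linear sets. Each meets row 0 in $F$ and row 1 in $R$, so by Lemma 3.3 fewer than $n$ do not suffice.

The sets $U_t$ increase with union $U$, and $(2t+1,2)\in U\setminus U_t$. Hence Lemma 4.2 applies to the corresponding SBEMLs, all of which are $n$-linear.

For $k>2$, pad all vectors with zeros. The constant and periods of a linear subset of a padded set vanish in the new coordinates, so the least number of linear sets is still $n$. $\square$

**Corollary 4.4** *The family of all SBEMLs is not learnable from positive examples.*

*Remark* The set $U$ is a variant of the one in Lemmas 4.9 and 4.10 of [8]. The approximating sets used there are not shown to need exactly $n$ linear sets. Here the row $R$ lets Lemma 3.3 handle $U$ and all $U_t$ together. Essentially the chain $K_t$ is used by Mousawi and Zilles [5] to prove a non-learnability result for relational pattern languages.

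## 5 Learning with an Ideal Teacher

In this section, the learner obtains its examples by asking questions about the unknown 1-linear SBEML $L$.

**Definition** An *ideal teacher* [8] obeys two conditions.

1. Asked whether $L\subseteq L(G)$, it answers truthfully, and it accompanies each *no* with a string of $L\setminus L(G)$.
2. The strings it supplies eventually form a representative sample of $L$.

We use the second condition only for a dialogue that goes on forever.

> **Procedure MINT**
> **Input:** The answers of an ideal teacher for $L$.
> **Output:** An EMG for $L$.
>
> $E:=\emptyset$; $G:=$ the EMG with rules $[S\to A]$ and $[A\to\lambda]$;
> **While** the teacher denies $L\subseteq L(G)$ and supplies $w$ **do**
> &emsp;$E:=E\cup\{w\}$; $G:=G(E)$;
> Output $G$ and halt.

Figure 2: The learner MINT

**Theorem 5.1** *With any ideal teacher for a 1-linear SBEML $L$, MINT halts and outputs an EMG for $L$. Its total running time is polynomial in $k$, the number $r$ of examples supplied, and their maximum length $m$.*

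*Proof.* Suppose that the teacher answers *yes*. If this is the first answer, then $\emptyset\ne L\subseteq\{\lambda\}=L(G)$, so $L(G)=L$. Otherwise $G=G(E)$, and $L(G)$ includes $L$ and hence a representative sample. So $L(G)=L$ by Corollary 3.2.

If the teacher never answered *yes*, then $E$ would become representative. Since $E\subseteq L(G(E))$, Corollary 3.2 would give $L(G(E))=L$ and force the answer *yes*. So MINT halts.

There are $r+1$ questions. Each grammar has at most $r+2$ rules of $O(k+m)$ symbols each. It is obtained by counting letters, taking minima and subtracting, and no membership test is made. The total time is therefore polynomial in $k$, $r$ and $m$. $\square$

## 6 Learning over an Unknown Alphabet

It is noted in [8] that the learner need not be given the alphabet. This takes a little care, because a representative sample need not reveal the order of the symbols. For example, $\{\lambda,a,b\}$ is representative for both $a^*b^*$ and $b^*a^*$.

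**Theorem 6.1** *The learners of Theorems 4.1 and 5.1 can be modified to work without being given $\Sigma$ or its order.*

*Proof.* To build $G(E)$, list the symbols occurring in $E$ in an order in which every string of $E$ is sorted, and use this list in (1). The true order shows that such a list exists, and topological sorting finds one in polynomial time. If $E=\{\lambda\}$, use a grammar for $\{\lambda\}$.

We still have $E\subseteq L(G(E))$. Unseen symbols contribute only zero coordinates, so the true Parikh mapping $\psi$ maps $L(G(E))$ bijectively onto $H(\psi(E))$. If $L\subseteq L(G(E))$, then $H(\psi(E))=\psi(L)$ by Lemma 3.1, and injectivity gives $L(G(E))=L$. It remains to show that each learner revises its grammar only finitely often, since its last grammar then generates every string of $L$.

In a run with infinitely many revisions, $E$ becomes representative. From then on, $H(\psi(E))=\psi(L)$ by Lemma 3.1. So a string of $L$ outside $L(G(E))$ is not sorted according to the list used for $G(E)$. When such a string causes a revision, it joins $E$, and that list is never used again. There are only finitely many lists of distinct symbols of $\Sigma$, a contradiction. $\square$

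## 7 Concluding Remarks

Takada's theorem rests on two elementary facts. Two linear sets coincide if each includes the characteristic set of the other, and the coordinatewise minimum gives a consistent conjecture to which this applies. Two rows of a plane set suffice to force $n$ linear components, and they can be held fixed along an infinite ascending chain.

The further results of [8] on the complexity of membership and consistency are not needed for the theorem and are not treated here.
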